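\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{\bf A Short Convergence Proof for the Proximal DC Algorithm in Indefinite Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} A short proof is given of the following theorem from a paper of Cuong, Lim, and Yen: if an indefinite quadratic program under linear constraints has a solution, then every sequence produced by the {\it Proximal DC decomposition algorithm} converges $R$-linearly to a Karush-Kuhn-Tucker (KKT) point. The earlier proofs known to us rest on a local error bound for affine variational inequalities and on the structure of the KKT point set. Neither is needed here. We group the iterates by their active constraints and diagonalize one symmetric matrix for each group. The argument also gives an explicit convergence rate, covers the {\it Projection DC decomposition algorithm}, and shows that locally unique solutions are asymptotically stable under the proximal algorithm for every admissible decomposition parameter.

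\medskip
\noindent{\bf Key Words.} Quadratic programming, DC algorithm, proximal point method, active set, linear convergence, asymptotical stability.
\end{quote}

\section{Introduction}

Minimizing a possibly indefinite quadratic function over a polyhedral convex set is a basic problem of nonconvex optimization. We call it the IQP; its qualitative theory is presented in \cite{LTY}. Pham Dinh, Le Thi, and Akoa \cite{PLA} proposed two ways of writing the objective as a difference of convex (DC) functions. The resulting local methods are the {\it Projection DC decomposition algorithm} (Algorithm~A) and the {\it Proximal DC decomposition algorithm} (Algorithm~B). Their iterative sequences are called DCA sequences.

\medskip
The main obstacle to proving convergence is that the constraint set and the level sets of the objective may be unbounded, so that a DCA sequence is not known in advance to have a cluster point. Le Thi, Pham Dinh, and Yen \cite[p.~489]{LPY} conjectured that the sequences are bounded whenever the IQP has a solution. Under that hypothesis, $R$-linear convergence to a KKT point was proved for Algorithm~A by Tuan \cite{Tuan}, and for Algorithm~B by Cuong, Lim, and Yen \cite[Theorem~3.3]{CLY}. Algorithm~B is the proximal point method. Hermans, Themelis, and Patrinos \cite[Theorem~2.5]{HTP} obtained the same conclusion for an inexact version of it, and they trace the exact case back to Luo and Tseng \cite[Proposition~3.3]{LT93}.

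\medskip
All these proofs use two results of Luo and Tseng \cite{LT92,LT93}. One is a local error bound for the distance to the KKT point set, which comes from Robinson's theorem on polyhedral multifunctions \cite{Robinson}. The other says that KKT points with different objective values are uniformly separated. A different approach, through the \L ojasiewicz inequality, gives linear convergence only after the sequence is assumed to be bounded; see \cite{AB,LHP,LP}.

\medskip
Our main aim is to prove \cite[Theorem~3.3]{CLY} \textit{in full, by elementary linear algebra}. Each iterate lies in the affine subspace defined by its active constraints, and the gradient of the objective along that subspace is controlled by the last step. If the subspace is used infinitely often, then the objective has a critical point on it, and a gradient inequality holds \textit{on the whole subspace}. Because this inequality is global, boundedness of the iterates plays no role. Because the critical point is allowed to be infeasible, no error bound for linear inequalities is required.

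\medskip
Several ingredients are known. Deducing a linear rate from a descent inequality and a gradient inequality goes back to Polyak \cite{Polyak}, and the proofs in \cite{CLY,LT93,Tuan} end as ours does. Local \L ojasiewicz inequalities with exponent $1/2$ for quadratic functions under linear constraints were obtained by Forti and Tesi \cite{FT} for a hypercube, by Forti, Nistri, and Quincampoix \cite{FNQ}, and, through the Luo--Tseng error bound, by Li and Pong \cite{LP}. Reducing a nonsmooth gradient inequality to smooth ones on finitely many strata is the method of Bolte, Daniilidis, Lewis, and Shiota \cite{BDLS}. Recently, Chen, Pan, and Qi \cite[Lemma~3.2 and Proposition~3.4]{CPQ} combined such a reduction with spectral estimates on faces to treat piecewise linear-quadratic functions on the sphere. What we add is the observation that, for the IQP, the face-by-face estimate needs no reference KKT point and no compactness: the DCA sequence itself supplies the critical value on each face that it visits infinitely often. No result of the works just mentioned is used in our proofs.

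\medskip
A secondary aim is to record two consequences. The stability theorem \cite[Theorem~4.4]{CLY} holds without its extra condition on the decomposition parameter, which answers a question asked in that preprint. Also, the convergence proof applies to every quadratic DC decomposition with a strongly convex first component, and gives an explicit rate.

\medskip
Section 2 fixes the notation. Section 3 contains the proof of the convergence theorem. The two consequences are treated in Sections 4 and 5, on which that proof does not depend.

\section{Preliminaries}

Let $Q\in\mathbb R^{n\times n}$ be symmetric, $A\in\mathbb R^{m\times n}$, $q\in\mathbb R^n$, and $b\in\mathbb R^m$. The IQP is the problem
\begin{equation}\label{QP}
\min\Big\{f(x):=\frac12x^TQx+q^Tx\,:\,x\in C\Big\},\qquad C:=\{x\in\mathbb R^n\,:\,Ax\geq b\}.
\end{equation}
We assume that $C\neq\emptyset$. We write $\nabla f(x)=Qx+q$, and $\lambda_1(\cdot)$ denotes the smallest eigenvalue of a symmetric matrix. The norm is Euclidean.

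\begin{Definition}{\rm A point $x^*\in C$ is a {\it KKT point} of \eqref{QP} if
\begin{equation}\label{KKT}
\langle\nabla f(x^*),x-x^*\rangle\geq0\quad\forall x\in C.
\end{equation}
This is the usual variational form of the multiplier conditions, which is also the form used in \cite{CLY}.}
\end{Definition}

{\bf Algorithm B.} Given $\rho>\max\{0,-\lambda_1(Q)\}$ and $x^0\in\mathbb R^n$, let $x^{k+1}$, for $k\geq0$, be the solution of
\begin{equation}\label{prox}
\min\Big\{f(x)+\frac\rho2\|x-x^k\|^2\,:\,x\in C\Big\}.
\end{equation}

The objective in \eqref{prox} is strongly convex, so $x^{k+1}$ exists and is unique. It satisfies the first-order condition
\begin{equation}\label{VI}
\langle\nabla f(x^{k+1})+\rho(x^{k+1}-x^k),\,x-x^{k+1}\rangle\geq0\quad\forall x\in C.
\end{equation}

The {\it active set} of $x\in C$ is $\{i: A_ix=b_i\}$, where $A_i$ is the $i$-th row of $A$. For $\alpha\subset\{1,\dots,m\}$, put
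$$M_\alpha:=\{x\,:\,A_ix=b_i\ \ \forall i\in\alpha\},\qquad L_\alpha:=\{v\,:\,A_iv=0\ \ \forall i\in\alpha\}.$$
Let $P_\alpha$ be the orthogonal projection onto $L_\alpha$, and let $H_\alpha:=P_\alpha QP_\alpha$. Denote by $\sigma>0$ the least absolute value of a nonzero eigenvalue of the finitely many symmetric matrices $H_\alpha$, with $\sigma:=1$ if they all vanish. This number depends only on $Q$ and $A$. Every eigenvalue $\lambda$ of $H_\alpha$ satisfies $\sigma|\lambda|\leq\lambda^2$. Expanding $v$ in an orthonormal basis of eigenvectors therefore gives
\begin{equation}\label{spectral}
\sigma\,|v^TH_\alpha v|\leq\|H_\alpha v\|^2\quad\forall v\in\mathbb R^n.
\end{equation}

\section{Convergence Theorem}

We need one lemma. It concerns a quadratic function on an affine subspace and involves no inequality constraints.

\begin{Lemma}\label{lemma}
Suppose that some sequence $\{u^j\}\subset M_\alpha$, bounded or not, satisfies $P_\alpha\nabla f(u^j)\to0$ and $f(u^j)\to c\in\mathbb R$. Then
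$$2\sigma\,|f(x)-c|\leq\|P_\alpha\nabla f(x)\|^2\quad\forall x\in M_\alpha.$$
\end{Lemma}
\noindent{\it Proof.} The image of $M_\alpha$ under the affine map $x\mapsto P_\alpha\nabla f(x)$ is an affine subspace of $\mathbb R^n$, hence closed. So it contains $0$, that is, $P_\alpha\nabla f(z)=0$ for some $z\in M_\alpha$. For $x\in M_\alpha$, the vector $v:=x-z$ satisfies $v=P_\alpha v$. Hence $\langle\nabla f(z),v\rangle=0$ and
$$f(x)-f(z)=\frac12v^TH_\alpha v,\qquad P_\alpha\nabla f(x)=H_\alpha v.$$
By \eqref{spectral}, $2\sigma|f(x)-f(z)|\leq\|P_\alpha\nabla f(x)\|^2$. Taking $x=u^j$ and letting $j\to\infty$ shows that $f(z)=c$. $\hfill\Box$

\medskip
The next statement contains \cite[Theorem~3.3]{CLY}.

\begin{Theorem}\label{main}
Let $\{x^k\}$ be generated by Algorithm B from any $x^0\in\mathbb R^n$. Suppose that \eqref{QP} has a solution or, more generally, that $\{f(x^k)\}$ is bounded below. Then $\{x^k\}$ converges to a KKT point $x^*$ of \eqref{QP}, and
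$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\leq\mu:=\sqrt{\frac{\rho}{\rho+\sigma}}<1.$$
\end{Theorem}
\noindent{\it Proof.} For $k\geq1$ the point $x^k$ is feasible for \eqref{prox}, so
\begin{equation}\label{descent}
\frac\rho2\|x^{k+1}-x^k\|^2\leq f(x^k)-f(x^{k+1}).
\end{equation}
Thus $\{f(x^k)\}_{k\geq1}$ is nonincreasing with a finite limit $f_*$, and $x^{k+1}-x^k\to0$. Put $e_k:=f(x^k)-f_*\geq0$ for $k\geq1$.

Let $\alpha_k$ be the active set of $x^{k+1}$. If $v\in L_{\alpha_k}$, then $x^{k+1}\pm tv\in C$ for small $t>0$. Inserting these points in \eqref{VI}, we see that $\nabla f(x^{k+1})+\rho(x^{k+1}-x^k)$ is orthogonal to $L_{\alpha_k}$. Hence
\begin{equation}\label{gradient}
\|P_{\alpha_k}\nabla f(x^{k+1})\|\leq\rho\|x^{k+1}-x^k\|.
\end{equation}

If an index set $\alpha$ occurs infinitely often in $\{\alpha_k\}$, then by \eqref{gradient} the points $x^{k+1}$ with $\alpha_k=\alpha$ satisfy the hypothesis of Lemma~\ref{lemma} with $c=f_*$. Since there are finitely many index sets, there is $k_0\geq1$ such that every $\alpha_k$ with $k\geq k_0$ occurs infinitely often. For $k\geq k_0$, the lemma, \eqref{gradient}, and \eqref{descent} now give
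\begin{equation}\label{chain}
2\sigma e_{k+1}\leq\|P_{\alpha_k}\nabla f(x^{k+1})\|^2\leq\rho^2\|x^{k+1}-x^k\|^2\leq2\rho\,(e_k-e_{k+1}).
\end{equation}

So $e_{k+1}\leq\mu^2e_k$ for $k\geq k_0$. By \eqref{descent}, there is a constant $r$ such that $\|x^{k+1}-x^k\|\leq(2e_k/\rho)^{1/2}\leq r\mu^k$ for $k\geq k_0$. Summing the geometric series shows that $\{x^k\}$ converges to a point $x^*$ of the closed set $C$, with
$$\|x^k-x^*\|\leq\frac{r}{1-\mu}\,\mu^k\quad\forall k\geq k_0.$$
Finally, letting $k\to\infty$ in \eqref{VI} gives \eqref{KKT}. $\hfill\Box$

\begin{Remark}{\rm The central estimate, both here and in \cite{CLY}, is the bound of $e_{k+1}$ by a multiple of $\|x^{k+1}-x^k\|^2$. In \cite{CLY} it is reached by projecting the iterates onto the KKT point set, applying the error bound, showing that the projections eventually stay in one connected component, and proving by two separate estimates that the value of $f$ on that component is $f_*$. Lemma~\ref{lemma} and \eqref{gradient} replace these steps, as well as the two results quoted for them \cite[Lemmas~3.1 and~3.2]{CLY}. The saving comes from asking less of the comparison point $z$: it need not be feasible or near the iterates, and no sign condition on multipliers is imposed at it. Note also that the active sets $\alpha_k$ are not required to become constant.}
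\end{Remark}

\section{Asymptotical Stability of Locally Unique Solutions}

Let $B(x,\varepsilon)$ and $\overline B(x,\varepsilon)$ be the open and closed balls of radius $\varepsilon$ about $x$. A point $x^*\in C$ is a {\it locally unique solution} of \eqref{QP} if $f(x)>f(x^*)$ for all $x\in C\setminus\{x^*\}$ near $x^*$. Such a point is a KKT point. We first recover a known fact (see \cite[Lemma~4]{BD}).

\begin{Lemma}\label{finite}
The function $f$ takes finitely many values on the set of KKT points.
\end{Lemma}
\noindent{\it Proof.} Let $y$ be a KKT point with active set $\alpha$. Testing the KKT condition at $y$ with the points $y\pm tv$, $v\in L_\alpha$, gives $P_\alpha\nabla f(y)=0$. By Lemma~\ref{lemma} with $u^j\equiv y$, every KKT point with active set $\alpha$ has the value $f(y)$. $\hfill\Box$

\medskip
The following theorem was proved in \cite[Theorem~4.4]{CLY} for $\rho>\|Q\|$ and $x^0\in C$. We combine Theorem~\ref{main} with the classical Lyapunov argument of trapping the iterates in a sublevel set.

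\begin{Theorem}\label{stability}
Let $x^*$ be a locally unique solution of \eqref{QP}, and let $\rho>\max\{0,-\lambda_1(Q)\}$. For every $\varepsilon>0$ there is $\delta>0$ such that, whenever $x^0\in B(x^*,\delta)$, the sequence generated by Algorithm B stays in $B(x^*,\varepsilon)$ and converges to $x^*$.
\end{Theorem}
\noindent{\it Proof.} Add \eqref{VI} with $x=x^*$ to \eqref{KKT} with $x=x^{k+1}$. For $w:=x^{k+1}-x^*$ this gives $\langle(Q+\rho I)w,w\rangle\leq\rho\langle x^k-x^*,w\rangle$. Hence, for all $k\geq0$,
\begin{equation}\label{Lip}
\|x^{k+1}-x^*\|\leq\kappa\|x^k-x^*\|,\qquad\kappa:=\max\Big\{1,\frac{\rho}{\rho+\lambda_1(Q)}\Big\}.
\end{equation}

Decreasing $\varepsilon$, we may assume that $f>f(x^*)$ on $(C\cap\overline B(x^*,\varepsilon))\setminus\{x^*\}$. The set $S:=\{x\in C:\varepsilon/\kappa\leq\|x-x^*\|\leq\varepsilon\}$ is compact. By this and Lemma~\ref{finite}, there is $\eta>f(x^*)$ such that $f\geq\eta$ on $S$ and no KKT point has its value in $(f(x^*),\eta)$. Put
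$$U:=\{x\in C\cap B(x^*,\varepsilon/\kappa)\,:\,f(x)<\eta\},$$
and choose $\delta\in(0,\varepsilon)$ with $C\cap B(x^*,\kappa\delta)\subset U$.

Let $x^0\in B(x^*,\delta)$. Then $x^1\in U$ by \eqref{Lip}. If $k\geq1$ and $x^k\in U$, then $\|x^{k+1}-x^*\|<\varepsilon$ by \eqref{Lip} and $f(x^{k+1})<\eta$ by \eqref{descent}. So $x^{k+1}\notin S$, and therefore $x^{k+1}\in U$. Thus $x^k\in U$, and in particular $f(x^k)\geq f(x^*)$, for all $k\geq1$. By Theorem~\ref{main}, $\{x^k\}$ converges to a KKT point $\bar x\in C\cap\overline B(x^*,\varepsilon)$, and $f(x^*)\leq f(\bar x)\leq f(x^1)<\eta$. The choice of $\eta$ forces $f(\bar x)=f(x^*)$, whence $\bar x=x^*$. $\hfill\Box$

\section{Further Analysis}

We close with other DC decompositions and the role of the parameter $\rho$. Let $Q=Q_1-Q_2$, where $Q_1$ and $Q_2$ are symmetric, $Q_1$ is positive definite, and $Q_2$ is positive semidefinite. The corresponding DC algorithm takes $x^{k+1}$ to be the minimizer of $\frac12x^TQ_1x+q^Tx-x^TQ_2x^k$ over $C$. Algorithm~B is the case $Q_2=\rho I$. Algorithm~A is the case $Q_1=\rho I$, where $\rho>0$ is at least the largest eigenvalue of $Q$. So the next result includes the theorem of Tuan \cite{Tuan}.

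\begin{Proposition}\label{general}
Put $\gamma:=\lambda_1(Q_1+Q_2)>0$. If $\{x^k\}$ is generated by this algorithm and $\{f(x^k)\}$ is bounded below, then $\{x^k\}$ converges to a KKT point $x^*$ of \eqref{QP}, and
$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\leq\nu:=\frac{\|Q_2\|}{\sqrt{\|Q_2\|^2+\sigma\gamma}}<1.$$
\end{Proposition}
\noindent{\it Proof.} With $d:=x^{k+1}-x^k$, condition \eqref{VI} becomes
$$\langle\nabla f(x^{k+1})+Q_2d,\,x-x^{k+1}\rangle\geq0\quad\forall x\in C.$$
So \eqref{gradient} holds with $\|Q_2\|$ in place of $\rho$. For $k\geq1$, the choice $x=x^k$ gives
$$f(x^k)-f(x^{k+1})=-\langle\nabla f(x^{k+1}),d\rangle+\frac12d^TQd\geq\frac12d^T(Q_1+Q_2)d,$$
so \eqref{descent} holds with $\gamma$ in place of $\rho$. The chain \eqref{chain} then yields $\sigma\gamma e_{k+1}\leq\|Q_2\|^2(e_k-e_{k+1})$, that is, $e_{k+1}\leq\nu^2e_k$, for all large $k$. The proof ends as that of Theorem~\ref{main}; if $\nu=0$, the sequence is eventually constant. $\hfill\Box$

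\medskip
For Algorithm B, Proposition~\ref{general} improves the bound $\mu$ of Theorem~\ref{main} to
$$\nu=\frac{\rho}{\sqrt{\rho^2+\sigma\,(2\rho+\lambda_1(Q))}}.$$
This value can be attained. Take $f(x)=\frac s2x^2$ with $s>0$, $C=[0,\infty)$, and $x^0>0$. Then $\sigma=\lambda_1(Q)=s$ and $x^{k+1}=\frac{\rho}{\rho+s}x^k=\nu x^k$.

\medskip
The derivative of $(2\rho+\lambda_1(Q))/\rho^2$ with respect to $\rho$ is $-2(\rho+\lambda_1(Q))/\rho^3<0$. Hence $\nu$ increases with $\rho$ on the whole admissible interval. This agrees with the experiments in \cite[Section~5]{CLY}, where smaller parameters led to fewer steps. Since $\nu$ only bounds the asymptotic rate, it does not prove that this happens in every instance.

\end{document}
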